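\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Mills' Ratio of Student's $t$-Distribution by an Affine Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The bounds on Mills' ratio of Student's $t$-distribution in Theorem~1 of \citet{Orabona15} are false as printed. I prove the corrected theorem, with the best constant for every number of degrees of freedom, by one affine substitution. Conjecture~1 of \citet{AuerCF02} follows, on a wider range than Orabona's and without numerical verification.
\end{abstract}

We start by estimating one integral. The estimate serves only to make the constant in Theorem~\ref{theo:main} explicit: the sharp bounds and the corollary do not use it.

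\begin{lemma}
\label{lemma:constant}
For every $\nu>0$,
\[
M_\nu := \int_0^{\infty} \left(1+\frac{y^2}{\nu}\right)^{-\frac{\nu+1}{2}} dy \;\leq\; \sqrt{\frac{\pi}{2}}+\frac{1}{\sqrt{\nu}}~.
\]
\end{lemma}
\begin{proof}
Let $g(y)=(1+y^2/\nu)^{-\nu/2-1}$. Since $y\,g(y)$ is the derivative of $-(1+y^2/\nu)^{-\nu/2}$, we have $\int_0^\infty y\,g(y)\,dy=1$. The inequality $(1+u)(1+v)\geq 1+u+v$ for $u,v\geq0$ gives $g(x)g(y)\leq g(\sqrt{x^2+y^2})$. Integrating this over the positive quadrant in polar coordinates yields $(\int_0^\infty g)^2\leq \frac{\pi}{2}\int_0^\infty r\,g(r)\,dr=\frac{\pi}{2}$. Therefore
\[
M_\nu=\int_0^\infty \sqrt{1+\frac{y^2}{\nu}}\; g(y)\,dy
\leq \int_0^\infty \left(1+\frac{y}{\sqrt{\nu}}\right) g(y)\,dy
\leq \sqrt{\frac{\pi}{2}}+\frac{1}{\sqrt{\nu}}~. \qedhere
\]
\end{proof}

From now on, $X$ has Student's $t$-distribution with a real number $\nu>0$ of degrees of freedom (there is no such distribution for $\nu=0$). Its density and its Mills ratio are
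\[
f_\nu(x)=\frac{1}{2M_\nu}\left(1+\frac{x^2}{\nu}\right)^{-\frac{\nu+1}{2}},
\qquad
R_\nu(a)=\frac{P[X\geq a]}{f_\nu(a)}~.
\]
Theorem~1 of \citet{Orabona15} asserts that $R_\nu(a)\leq\sqrt{1+a^2/\nu}\,(c+1/\sqrt{\nu})$, with $c=\frac12$ for $a\geq0$ and $c=1$ for $a<0$. Neither assertion can be proved as it stands, because the Cauchy density $f_1(x)=\frac{1}{\pi(1+x^2)}$ violates both:
\[
R_1(0)=\frac{\pi}{2}>\frac32, \qquad R_1(-1)=\frac{3\pi}{2}>2\sqrt2~.
\]
For $a\geq0$, the argument there omits a factor $\sqrt{2\pi}$ from a Gaussian tail bound, and restoring it gives $c=\sqrt{\pi/2}$. For $a<0$, its change of variable is not one-to-one, and the exponent in the bound has to change as well. The next theorem contains the corrected statement and sharpens it.

\begin{theorem}
\label{theo:main}
For every $\nu>0$,
\begin{align}
R_\nu(a) &\leq M_\nu\sqrt{1+\frac{a^2}{\nu}} \leq \left(\sqrt{\frac{\pi}{2}}+\frac{1}{\sqrt{\nu}}\right)\sqrt{1+\frac{a^2}{\nu}} && \text{if } a\geq0, \label{eq:pos}\\
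R_\nu(a) &\leq 2M_\nu\left(1+\frac{a^2}{\nu}\right)^{\frac{\nu+1}{2}} && \text{if } a<0. \label{eq:neg}
\end{align}
The first inequality in \eqref{eq:pos} is an equality at $a=0$, and the ratio of the two sides of \eqref{eq:neg} tends to $1$ as $a\to-\infty$.
\end{theorem}
\begin{proof}
Put $s=\sqrt{1+a^2/\nu}$. For $a,y\geq0$, dropping the cross term of the square gives
\[
1+\frac{(a+sy)^2}{\nu}\geq s^2\left(1+\frac{y^2}{\nu}\right),
\]
with equality if $a=0$. So, substituting $x=a+sy$ in the tail integral,
\[
R_\nu(a)=s\int_0^\infty \frac{f_\nu(a+sy)}{f_\nu(a)}\,dy
\leq s\int_0^\infty\left(1+\frac{y^2}{\nu}\right)^{-\frac{\nu+1}{2}}dy = sM_\nu~.
\]
The second inequality in \eqref{eq:pos} is Lemma~\ref{lemma:constant}. For $a<0$, write $R_\nu(a)=2M_\nu s^{\nu+1}P[X\geq a]$. The probability is at most $1$ and tends to $1$ as $a\to-\infty$.
\end{proof}

The correction gives up no more than it must. Any bound $R_\nu(a)\leq K_\nu\sqrt{1+a^2/\nu}$ valid for all $a\geq0$ has $K_\nu\geq M_\nu$, so it is implied by \eqref{eq:pos}. No such bound is valid for all $a<0$, whatever $\nu$ and $K_\nu$ are, because \eqref{eq:neg} is asymptotically exact. Fatou's lemma gives $\liminf_{\nu\to\infty}M_\nu\geq\int_0^\infty e^{-y^2/2}dy=\sqrt{\pi/2}$, so no $c<\sqrt{\pi/2}$ works for all $\nu$ and all $a\geq0$.

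The printed value $c=\frac12$ is nevertheless correct for $a\geq2$, as we see by keeping the cross term. For $a>0$, since $a^2\leq\nu s^2$,
\[
1+\frac{(a+sy)^2}{\nu}=s^2\left(1+\frac{2ay}{\nu s}+\frac{y^2}{\nu}\right)\geq s^2\left(1+\frac{ay}{\nu s}\right)^2 .
\]
The same substitution now recovers the classical bound $s^2/a$ of \citet{Soms76}:
\[
R_\nu(a)\leq s\int_0^\infty\left(1+\frac{ay}{\nu s}\right)^{-\nu-1}dy=\frac{s^2}{a}
=s\sqrt{\frac{1}{a^2}+\frac1\nu}\leq s\left(\frac1a+\frac{1}{\sqrt\nu}\right).
\]

Orabona's route to \eqref{eq:pos} uses the substitution $z=\sqrt{\nu\log(1+x^2/\nu)}$, a lemma bounding its Jacobian, and a quoted Gaussian tail bound. All three are avoided here. The textbook proof of that Gaussian bound shifts the variable, drops a cross term, and finds the constant by Poisson's polar-coordinate trick. The point of this note is that, once the shift is combined with the dilation by $s$, these devices work on the Student density directly. The split into two terms in Lemma~\ref{lemma:constant} parallels Orabona's. Finer and more elaborate bounds on $R_\nu$ were given by \citet{Soms80a,Soms80b}.

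Multiplying the first inequality in \eqref{eq:pos} by $f_\nu(a)$ cancels $M_\nu$ and leaves
\begin{equation}
\label{eq:tail}
P[X\geq a]\leq\frac12\left(1+\frac{a^2}{\nu}\right)^{-\frac{\nu}{2}},\qquad a\geq0~.
\end{equation}
I do not claim this inequality itself as new. For integer $\nu$ it is the folklore fact that a cap of angular radius $\theta\leq\pi/2$ covers at most a fraction $\frac12\sin^\nu\theta$ of the sphere $S^\nu$. It quickly gives the bound below, which \citet{AuerCF02} conjectured for $0\leq a\leq\sqrt{2(\nu+1)}$ and Corollary~1 of \citet{Orabona15} states for $0\leq a\leq\sqrt{2(\nu+1.22)}$. Since $\log4>1.38$, both of those statements are true in full.

\begin{cor}
If $\nu>0$ and $0\leq a\leq\sqrt{2(\nu+\log4)}$, then
\[
P[X\geq a]\leq e^{-a^2/4}~.
\]
\end{cor}
\begin{proof}
Let $t=\min(a^2/\nu,\,2)$, so that $a^2\leq\nu t+4\log2$ by the hypothesis. The inequality $\log(1+u)\geq u/2$ holds at $u=0$ and $u=2$, hence on $[0,2]$ by concavity. Thus \eqref{eq:tail} gives
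\[
P[X\geq a]\leq\tfrac12(1+t)^{-\nu/2}\leq\tfrac12e^{-\nu t/4}=e^{-(\nu t+4\log2)/4}\leq e^{-a^2/4}~. \qedhere
\]
\end{proof}

\end{document}
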